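\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{natbib}
\newtheorem{prop}{Proposition}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The Longest Possible Coexistence of Two Specialists\\ and a Generalist in a Moran Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Longest Possible Coexistence in a Moran Model}
\institute{}
\maketitle

\begin{abstract}
In the Moran model of Popovic and Peuckert, two specialists and a generalist whose fitness is the average of theirs compete in an environment with two states. In a symmetric i.i.d.\ environment, a population of size $N$ keeps all three species for order $N^2$ replacement events. We determine how far this period can be extended by changing the environment process. If the environment is independent of the demographic noise, the expected time to the first extinction is $O(N^2)$, whatever the law of the environment. If the environment may react to the population, and the initial proportions are bounded away from zero, the largest possible expected time is
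\[\tfrac16(1-s)^2N^2(\log N-\log\log N)+O(N^2),\]
where $s$ is the projection of the initial state on the symmetric coexistence line. The largest probability of coexisting for $tN^2\log N$ events is asymptotically $(1-s)^2e^{-6t}$. An explicit rule attains both bounds. It rescues the generalist by forcing one of the specialists through a bottleneck.
\end{abstract}

\tableofcontents

\section{Introduction}

A changing environment can sustain species that would exclude one another in a constant one. For infinite populations this is the subject of stochastic persistence theory. Random switching can produce coexistence in Lotka--Volterra and resource competition models (\cite{BL16}, \cite{HN18}). For the large population limit of a Moran model with Markov switching, \cite{GPS19} find that three species can persist with three environment states, but not with two. In a finite population some species is eventually lost in any case, and the quantity of interest is the time this takes.

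\cite{PP18} study this time in a Moran model of size $N$ with two environment states, a specialist for each state, and a generalist. With i.i.d.\ states the mean dynamics has a line of equilibria. Using the theory of \cite{Katz91}, they approximate the motion along this line by a diffusion, and obtain coexistence on the scale of $N^2$ replacement events. The drift of such a diffusion is created by demographic noise, a mechanism also studied by \cite{CRMT16}. Popovic and Peuckert go on to discuss very fast and very slow switching, and leave open environments that change on scales between $N$ and $N^2$.

This raises the question of whether some other environment would let the three species coexist for longer. A diffusion approximation does not answer it. The environment can keep the population far from any line of equilibria, and can reduce a species to a few individuals and then restore it. It may also respond to the population, as it would if an experimenter were trying to preserve all three species. \cite{HK24} consider a control problem of this kind for a Moran process with two types and adjustable rates, and find that a finite control cost per unit time can sustain coexistence indefinitely. Here the controller can only choose between the two given states, and the mean dynamics in both states conserve the same quantity. Any control over that quantity has to act through the noise.

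We give sharp bounds for this model over both classes of environments. No environment that is independent of the demographic noise improves on the order $N^2$ (Proposition~\ref{prop:aut}). This includes switching on every time scale. Feedback gains exactly a factor of order $\log N$. For initial proportions bounded away from zero we find the optimal expected time up to $O(N^2)$, the limit of the optimal survival probability, and a rule that attains both (Proposition~\ref{prop:fb}). The main tool is an exact identity that relates the finite population chain to a differential operator in both environment states, even when a species has a single member (Proposition~\ref{prop:id}).

\section{Evolutionary Game in an Arbitrary Environment}

\subsection{Individual based model}

A state $x=(x_C,x_H,x_M)=(C,H,M)$ lists the numbers of the two specialists and of the generalist, with $C+H+M=N\ge3$. It is \emph{interior} if all three are positive. In the environment states $\mathbf c$ and $\mathbf h$ the fitness vectors are
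\[w=(2,0,1)\quad\text{and}\quad w=(0,2,1),\]
respectively. At each step a parent of type $j$ is chosen with probability $\lambda_j=w_jx_j/(w\cdot x)$. Independently, a victim of type $i$ is chosen with probability $x_i/N$. The new state is $x+e_j-e_i$, where $e_i$ denotes a unit vector.

Write $X_n$ for the state after $n$ steps, starting from an interior state, and let
\[\tau=\inf\{n: X_n\text{ is not interior}\}\]
be the time of first extinction. All processes are stopped at $\tau$. In the jump rates of \cite{PP18} the steps occur at total rate one, so $E\tau$ is also the expected time on their clock.

An \emph{environment} is a sequence $\xi_n\in\{\mathbf c,\mathbf h\}$ that does not anticipate the demographic noise. That is, $(X_n,\xi_n)$ is adapted to a filtration $(\mathcal F_n)$, and given $\mathcal F_n$ the next step has the law above in state $\xi_n$. The environment is \emph{autonomous} if the whole sequence $(\xi_n)$ is independent of the random variables used to draw parents and victims. It need not be stationary or Markov. \cite{PP18} take the $\xi_n$ i.i.d.\ with $P(\xi_n=\mathbf c)=q$.

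For a function $F$ of the state, $LF(x)$ denotes its expected increment in one step from $x$. This depends on the current environment state.

\subsection{The slow variable in a finite population}

In both environment states the mean dynamics conserves $CH/M^2$, and therefore also
\[s(x)=\frac{M}{M+2\sqrt{CH}}.\]
This is the projection $\boldsymbol m^*$ of \cite{PP18} on the line $\{C=H\}$, which is the coexistence line for $q=\frac12$. It equals $0$ when the generalist is lost and $1$ when a specialist is lost.

In a finite population it is better to average $s$ over a random perturbation of the state. Let $G_k$ be a Gamma variable of shape $k$ and scale one, with $G_0=0$. Let $G_x$ be a vector of three independent such variables with shapes $x_C,x_H,x_M$. For $x$ with at most one zero coordinate, put
\[\hat f(x)=Ef(s(G_x)).\]
Define
\[\cG f(s)=s(1-s)f''(s)+sf'(s).\]
For $y\in(0,\infty)^3$ write $|y|=y_C+y_H+y_M$, $s=s(y)$ and $\omega=\sqrt{y_C/y_H}+\sqrt{y_H/y_C}-2\ge0$, and set
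\begin{equation}\label{eq:A}
\cA f(y)=\frac{|y|}{y_M+2\sqrt{y_Cy_H}}\Big[\cG f(s)+\frac{s\omega}2\big(\cG f(s)+3(1-s)f'(s)\big)\Big].
\end{equation}
When $y_C=y_H$ this reduces to $\cG f(s)$.

\begin{prop}\label{prop:id}
Let $f\in C^1[0,1]$, with $f'$ locally Lipschitz on $(0,1)$ and $s(1-s)f''(s)$ bounded. At every interior state, and in both environment states,
\[\sum_j\lambda_j\hat f(x+e_j)=\hat f(x),\qquad N^2L\hat f(x)=\sum_j\lambda_j\,E\,\cA f(G_{x+e_j}).\]
\end{prop}

The first identity reflects the classical Gamma limit of a Yule process, which underlies the embedding of urns in branching processes (\cite{AK68}). Related intertwinings between birth--death chains and Bessel processes appear in \cite{MP19}. What matters here is that one averaging removes the effect of births in both environment states at once.

The prefactor in \eqref{eq:A} is at least one. Hence
\begin{equation}\label{eq:comp}
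f'\le0\ \text{ and }\ \cG f\le0\quad\Longrightarrow\quad \cA f(y)\le\cG f(s(y)).
\end{equation}
For example, $\cG(1-s)^2=0$. By optional stopping, the generalist is the first species lost with probability at most $E(1-s(G_x))^2$, for every $N$ and every environment. Taking $f(s)=1-s$ instead shows that $Z(x)=Es(G_x)\in[0,1]$ satisfies
\begin{equation}\label{eq:Z}
N^2LZ\ge Z,\qquad\text{and so}\qquad E\sum_{n<\tau}Z(X_n)\le N^2 .
\end{equation}
In particular $E\tau<\infty$. Coexistence can last much longer than $N^2$ steps only if $Z$ is small most of the time.

\subsection{Coexistence time in an autonomous environment}

\begin{prop}\label{prop:aut}
There is an absolute constant $a>0$ such that for every $N$, every interior initial state and every autonomous environment,
\[P(\tau>tN^2)\le2e^{-at},\qquad t\ge0 .\]
The order $N^2$ is attained: in the i.i.d.\ environment with $q=\frac12$, started from $(C,H,M)$, we have $E\tau\ge\frac92\,CHM/N$.
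\end{prop}

The proof runs two copies of the population in the same environment. They are coupled so that one always has at least as many of each specialist as the other, while their deaths are negatively correlated. Autonomy is what allows both copies to see the same sequence of states. The next result shows that this assumption cannot be dropped.

\subsection{Coexistence time under feedback}\label{sec:rule}

Let
\begin{equation}\label{eq:par}
W=\frac{CH}{(M+1)(M+2)},\qquad \eps=\kappa\Big(\frac{\log N}N\Big)^{1/3},\qquad R=\eps^{-2}.
\end{equation}
The \emph{bottleneck rule} alternates between two kinds of phase, starting with the first. It uses two absolute constants, $\kappa$ small and $A$ large, which are fixed in the proof.
\begin{itemize}
\item \emph{Balancing.} Use the environment state of the rarer specialist. Continue until $W>R$.
\item \emph{Squeezing.} Use the state of the commoner specialist, except at steps when the rarer one has a single member; at those steps use the state of the rarer one. Continue until $W\le R/A$.
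\end{itemize}
When $C=H$ we regard $H$ as the rarer specialist.

\begin{prop}\label{prop:fb}
Fix $\delta>0$, and let the initial state $x=x^N$ have all coordinates at least $\delta N$. As $N\to\infty$, with the supremum taken over all environments,
\begin{equation}\label{eq:mean}
\sup E\tau=\tfrac16\,(1-s(x))^2\,N^2(\log N-\log\log N)+O(N^2),
\end{equation}
where the error is uniform in such $x$. If $s(x^N)\to s_0$, then for every $t>0$
\begin{equation}\label{eq:tail}
\sup P(\tau>tN^2\log N)\longrightarrow(1-s_0)^2e^{-6t}.
\end{equation}
Both statements remain true if the supremum is replaced by the value under the bottleneck rule.
\end{prop}

The following heuristic explains the form of \eqref{eq:mean}; the proof does not rely on it. During balancing, $s$ behaves like the diffusion with generator $\cG$ on the time scale $N^2$. If that diffusion is reflected at $\eps$, its mean time to reach $1$ is $\frac12(1-s)^2\log(1/\eps)+O(1)$. Squeezing supplies the reflection. When a specialist is much rarer than the generalist, its noise dominates, and $W$ is nearly a non-negative martingale. So $W$ will probably fall, which means that $s$ rises.

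Each squeeze carries a risk. With probability of order $R/N$, the variable $W$ climbs to order $N$, where the generalist can no longer greatly outnumber a specialist. About $1/\eps$ squeezes are needed, so the total risk is of order $1/(N\eps^3)$. Maximising $\log(1/\eps)\,(1-\mathrm{const}/(N\eps^3))$ gives $\eps^3$ of order $(\log N)/N$.

\section{Discussion}

The time scale found by \cite{PP18} for i.i.d.\ environments is the longest available in any autonomous environment. Seasonality, long memory and switching on intermediate scales can raise the expected coexistence time at most to a fixed multiple of $N^2$. Complete observation of the population, with a free choice of state at every step, adds a logarithmic factor and no more.

The rule that obtains this factor protects the generalist by making another species rare. It has no counterpart in the mean dynamics, where no choice of environment changes $s$. Discreteness also sets its limit, since the exponent $\frac13$ in \eqref{eq:par} arises because a bottleneck cannot be narrower than one individual.

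Our results concern the first extinction, and not the later competition between the two survivors. They use the fact that the fitness of the generalist is exactly the average of the other two. We have not determined the best constant in front of $N^2$ for autonomous environments, nor the limiting process for a given switching law.

\section{Appendix: Proofs of Propositions}

We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to absolute positive constants. Put
\[K=\min(C,H),\qquad D=C-H,\qquad T=C+H,\qquad \ell=\log N .\]
Define birth and death operators by
\begin{align*}
\cB F(x)&=\sum_jw_jx_j\big(F(x+e_j)-F(x)\big),\\
\cD F(y)&=\sum_iy_i\big(F(y-e_i)-F(y)\big).
\end{align*}
Let $y=x+e_j$. In the sum $\sum_ix_i(F(y-e_i)-F(x))$ the term $i=j$ vanishes, so $x_i$ may be replaced by $y_i$. The sum then equals $\cD F(y)+(N+1)(F(y)-F(x))$. Hence at interior states
\begin{equation}\label{eq:split}
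LF(x)=\frac{N+1}N\,\frac{\cB F(x)}{w\cdot x}+\frac1N\sum_j\lambda_j\,\cD F(x+e_j).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:id}}

Let $g(y)=f(s(y))$. Differentiation gives
\begin{align*}
y_M\partial_Mg&=s(1-s)f', & y_M^2\partial_M^2g&=s^2(1-s)\big[(1-s)f''-2f'\big],\\
y_i\partial_ig&=-\tfrac12s(1-s)f', & y_i^2\partial_i^2g&=\tfrac14s(1-s)\big[\cG f+3(1-s)f'\big],
\end{align*}
for $i=C,H$. With $t=y_M+2\sqrt{y_Cy_H}$ we have $y_M=st$ and $1/y_C+1/y_H=2(2+\omega)/((1-s)t)$. Therefore, for both fitness vectors,
\begin{equation}\label{eq:three}
\sum_iw_iy_i\partial_ig=0,\qquad\sum_iy_i\partial_ig=0,\qquad\sum_iy_i\partial_i^2g=\frac{\cA f(y)}{|y|}.
\end{equation}

Let $v$ be $g$ as a function of one coordinate, the others being fixed and positive. It is bounded and continuous on $[0,\infty)$, and $zv'(z)$ is bounded and tends to $0$ as $z\to0$. Integration by parts against the Gamma density gives, for $k\ge1$,
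\begin{align}
k\big(Ev(G_{k+1})-Ev(G_k)\big)&=E[G_kv'(G_k)],\label{eq:ibp1}\\
k\big(Ev(G_{k-1})-Ev(G_k)\big)&=-kEv'(G_k)=E[G_kv''(G_k)-G_kv'(G_k)].\label{eq:ibp2}
\end{align}
All terms are jointly integrable in the three coordinates. Indeed, $|\partial_ig|$ and $|y_i\partial_i^2g|$ are bounded by a multiple of $s(1-s)/y_i$. For $i=M$ use $s\le y_M(y_Cy_H)^{-1/2}$, and for $i=C,H$ use $1-s\le2(y_Cy_H)^{1/4}y_M^{-1/2}$.

By \eqref{eq:three} and \eqref{eq:ibp1}, $\cB\hat f=0$, which is the first claim. By \eqref{eq:three} and \eqref{eq:ibp2}, $\cD\hat f(y)=E[\cA f(G_y)/|G_y|]$. The function $\cA f$ is homogeneous of degree zero, $|G_y|$ is independent of $G_y/|G_y|$, and $E|G_y|^{-1}=1/N$ when $|y|=N+1$. The second claim now follows from \eqref{eq:split}. \qed

\subsection{Estimates for two auxiliary functions}

For fixed $b$ and integers $k\ge1$ with $k+b>0$, we have $EG_k^b=\Gamma(k+b)/\Gamma(k)=O(k^b)$. Put $\gamma_k=EG_k^{-1/2}$. Then
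\begin{equation}\label{eq:gamma}
\frac{\gamma_{k+1}}{\gamma_k}=1-\frac1{2k},\qquad k^{-1/2}\le\gamma_k\le k^{-1/2}\Big(1+\frac1k\Big).
\end{equation}
The bounds follow from $\gamma_1=\sqrt\pi$ and, for $k\ge2$, from Jensen's inequality in the form $k^{-1/2}\le\gamma_k\le(k-1)^{-1/2}$. With the convention $\gamma_0=3\gamma_1$, define
\[S=M\gamma_C\gamma_H.\]
At interior states
\begin{equation}\label{eq:sizes}
\frac M{\sqrt{CH}}\le S\le\frac{4M}{\sqrt{CH}},\qquad W\asymp S^{-2},\qquad Z\asymp\min(1,S).
\end{equation}
For the last relation, $s(y)\le y_M/\sqrt{y_Cy_H}$ gives $Z\le S$. Conversely, by the Markov and Paley--Zygmund inequalities, the coordinates of $G_x$ are at most $2C$, at most $2H$ and at least $M/2$ with probability at least $\frac12\cdot\frac12\cdot\frac18$.

One step from an interior state multiplies each of $S$ and $W$ by at most $6$. It multiplies $W$ by at least $\frac14$, unless a specialist is lost.

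Direct calculation gives $\cD W=0$ and $\cB W=6W/(M+3)$, so
\begin{equation}\label{eq:LW}
LW=\frac{N+1}N\,\frac{6W}{(M+3)\,w\cdot x}.
\end{equation}
Similarly $\cB S=0$ and $\cD S=(\alpha_C+\alpha_H)S$, where $\alpha_1=\frac32$ and $\alpha_k=3/(4k-6)$ for $k\ge2$. Since $\alpha_k\asymp1/k$ and $\sum_j\lambda_jS(x+e_j)=S(x)$, we obtain
\begin{equation}\label{eq:LS}
LS\asymp\frac S{NK}.
\end{equation}

Finally, let $u_{ji}=\big(S(x+e_j-e_i)/S(x)\big)^{1/2}$. For every parent type $j$ and each specialist $i$,
\begin{equation}\label{eq:gap}
u_{ji}-u_{jM}\gtrsim\frac1{x_i}+\frac1M .
\end{equation}
To see this, put $y=x+e_j$. Then $S(y)\ge S(x)/2$, $S(y-e_i)\ge(1+\frac1{2y_i})S(y)$ and $S(y-e_M)=(1-\frac1{y_M})S(y)$, while $y\le2x$ in each coordinate.

\subsection{Proof of Proposition~\ref{prop:aut}}

By conditioning, we may assume that the environment is a deterministic sequence.

\emph{The coupling.} Write $x\preceq x'$ if $C\ge C'$ and $H\ge H'$. This implies $M\le M'$, $K\ge K'$ and $S\le S'$. We construct two copies of the chain, started at the same state, which remain comparable in this order. Suppose that both are interior and $x\preceq x'$; in the opposite case exchange their roles.

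The parent is at least as likely to be a generalist in $x'$ as in $x$. So we can couple the parent types to be either equal, or a specialist in $x$ and a generalist in $x'$.

To couple the victims, match the individuals of the two populations in $N$ pairs. Begin with $C'$ pairs of types $(C,C)$, $H'$ pairs $(H,H)$, $M$ pairs $(M,M)$, $C-C'$ pairs $(C,M)$ and $H-H'$ pairs $(H,M)$. Choose a specialist $i$ with $x_i>x_i'$, or either specialist if $x=x'$, and let $k=\min(x'_i,M)\ge1$. Replace $k$ pairs $(i,i)$ and $k$ pairs $(M,M)$ by $k$ pairs $(i,M)$ and $k$ pairs $(M,i)$. The victims are a uniformly chosen pair, independent of the parents.

Each copy has the correct law. Suppose $x\ne x'$. The difference $C-C'$ can fall only by one, through a victim pair $(C,M)$, and such a pair exists only if $C>C'$. The same holds for $H$, so the order is preserved. If $x=x'$, the parents agree, and the new states are equal or differ by the exchange of one specialist for a generalist. They are again comparable.

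\emph{A drift inequality for the pair.} Let $u,u'$ be the factors by which $\sqrt S,\sqrt{S'}$ change in one step. Since $2uu'=u^2+u'^2-(u-u')^2$,
\[L\sqrt{SS'}=\frac{\sqrt{SS'}}2\Big(\frac{LS}S+\frac{LS'}{S'}-E(u-u')^2\Big).\]
By \eqref{eq:LS} and the ordering, the first two terms contribute $\lesssim S'/(NK')\lesssim LS'$.

For the third term, condition on the parents. The victim pairs $(i,M)$ and $(M,i)$ each have probability at least $k/N$. By \eqref{eq:gap}, the values of $u-u'$ that they produce differ by $\gtrsim1/M+1/x'_i\ge1/k$. Hence
\[\sqrt{SS'}\,E(u-u')^2\gtrsim\frac{S}{Nk}\ge\frac S{NM}\ge\frac1{N^2}.\]
For a large absolute constant $a_1$ it follows that
\begin{equation}\label{eq:pair}
L\big[a_1(S+S')-\sqrt{SS'}\big]\gtrsim N^{-2}.
\end{equation}
The function in brackets is symmetric, so this holds whichever copy is the larger.

\emph{Extinction.} Let $\sigma=\tau\wedge\inf\{n:S(X_n)\ge1\}$, and define $\sigma'$ likewise for the second copy. If $\sigma>0$, then $S$ and $S'$ are at most $6$ up to time $\sigma\wedge\sigma'$. So \eqref{eq:pair} gives $E(\sigma\wedge\sigma')\le a_2N^2$ for an absolute constant $a_2$. As $\sigma$ and $\sigma'$ have the same law, $P(\sigma\le2a_2N^2)\ge\frac14$.

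At an interior state with $S\ge1$, \eqref{eq:sizes} gives $Z\ge z_0$ for an absolute constant $z_0>0$. By \eqref{eq:Z}, the process $(1+N^{-2})^{-(n\wedge\tau)}Z(X_{n\wedge\tau})$ is a submartingale. From such a state, therefore,
\[z_0\le P(\tau\le n)+(1+N^{-2})^{-n}.\]
Combining the two steps, $P(\tau\le a_3N^2)\ge z_0/8$ for an absolute integer $a_3$. This holds for all initial states and all deterministic sequences. Iterating it with the Markov property gives the exponential bound.

\emph{The i.i.d.\ environment.} For $\Pi=CHM$ we have $\cB\Pi=3\Pi$ and $\cD\Pi=-3\Pi$. By \eqref{eq:split},
\[L\Pi=\frac{3\Pi}N\Big(\frac{N-2}{w\cdot x}-1\Big),\qquad w\cdot x=N\pm D .\]
The average over the two environment states is at least $-6\Pi/N^2\ge-2N/9$. Since $\Pi(X_\tau)=0$, optional stopping gives $E\tau\ge\frac92\Pi(X_0)/N$. \qed

\subsection{Proof of Proposition~\ref{prop:fb}: upper bounds}

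From now on $N$ is large. In particular $N^{1/2}\le R\le N^{2/3}$. Let
\[f(s)=\int_s^1(1-u)I(u)\,du,\qquad I(u)=\int_\eps^{u\vee\eps}\frac{dv}{v(1-v)^2},\qquad F=\hat f .\]
Then $f$ satisfies the assumptions of Proposition~\ref{prop:id}, with $f'\le0$ and $\cG f=-\ind\{s>\eps\}$ almost everywhere. We have $F=0$ when a specialist is absent, and $F=f(0)=\max f$ when the generalist is absent. Partial fractions give $0\le I(u)-\log^+(u/\eps)\le2u/(1-u)$. Hence, uniformly on $[0,1]$,
\begin{equation}\label{eq:f}
\begin{gathered}
f(s)=\tfrac12(1-s)^2\log(1/\eps)+O(1),\\
|f'|\le\ell,\qquad f(0)\ge\ell/7,\qquad f(0)-f(s)\le2s^{3/2}\eps^{-1/2}.
\end{gathered}
\end{equation}

The function $F$ controls the time during which $s>\eps$. The next lemma controls the remaining time.

\begin{lemma}\label{lem:U}
There is a function $U$ with values in $[0,1]$, not depending on $\kappa$, which vanishes when a specialist is absent and satisfies
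\[N^2LU\gtrsim U+\min(1,W/M)\]
at every interior state, in both environment states.
\end{lemma}

\begin{proof}
For a large constant $\beta\ge1$, put $b=3072\beta^4$ and define
\[U_1=\min\Big(\frac W{bN},\frac12\Big),\qquad U_2=1-\beta N^{1/4}\sqrt S,\qquad U=\max(U_1,U_2).\]
When a specialist has just been lost, $W=0$ and $S\ge N^{-1/2}$, so $U=0$. Now let $x$ be interior.

Suppose first that $U(x)=U_2(x)$. Then $U_2(x)>0$, and $S\ge M/\sqrt{NK}$ gives $K\ge\beta^4M^2$. If $u$ is the factor by which $\sqrt S$ changes, then
\[L\sqrt S=\frac{\sqrt S}2\Big(\frac{LS}S-E(u-1)^2\Big).\]
The victim types $C$ and $M$ each have probability at least $M/N$, so \eqref{eq:gap} gives $E(u-1)^2\gtrsim1/(NM)$. By \eqref{eq:LS}, $LS/S\lesssim1/(\beta^4NM)$. Fix $\beta$ so large that $LS/S\le\frac12E(u-1)^2$. Using $S\ge M/N$, we get
\[N^2LU\ge N^2LU_2\gtrsim N^{5/4}\sqrt S/M\ge1 .\]

Otherwise $U_2(x)<U_1(x)\le\frac12$. Then $W\le16/S^2\le256\beta^4N$, so the truncation in $U_1$ has no effect within one step. By \eqref{eq:LW},
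\[N^2LU\ge\frac Nb\,LW\gtrsim\frac WM\ge U .\]
Both cases give the stated bound. \qed
\end{proof}

\emph{The mean.} By Proposition~\ref{prop:id} and \eqref{eq:comp},
\[N^2LF(x)\le-1+\max_jP\big(s(G_{x+e_j})\le\eps\big).\]
The inequality $s(y)\le\eps$ implies $\sqrt{y_Cy_H}/y_M\ge1/(4\eps)$. If $M\ge4$, Markov's inequality for the third moment bounds the probability above by a constant times
\[\eps^3\frac{(CH)^{3/2}}{M^3}\le\eps^3N\frac{CH}{M^3}\lesssim\kappa^3\ell\,\frac WM .\]
If $M\le3$, then $W/M\ge1$. So once $\kappa^3\ell\ge1$, the probability is in all cases $\lesssim\kappa^3\ell\min(1,W/M)$, with a constant that does not depend on $\kappa$. By Lemma~\ref{lem:U} and \eqref{eq:f}, we can fix $\kappa$ so small that it is at most $f(0)N^2LU$.

Put
\[\Phi=\frac F{f(0)}-U,\qquad n_*=N^2f(0)\sim\tfrac16N^2\ell .\]
We have shown that $L\Phi\le-1/n_*$ at interior states, in both environment states. Moreover $\Phi(X_\tau)\ge0$, whichever species is lost. Optional stopping gives, for every environment and every interior $x$,
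\begin{equation}\label{eq:upper}
E\tau\le n_*\Phi(x)\le N^2F(x)\le n_* .
\end{equation}
In particular $0\le\Phi\le1$.

The function $s(y)$ is Lipschitz in $(\log y_i)_i$, and $E|\log(G_k/k)|\lesssim k^{-1/2}$. If all coordinates of $x$ are at least $\delta N$, then \eqref{eq:f} yields
\begin{equation}\label{eq:Fx}
F(x)=\tfrac16(1-s(x))^2\log(N/\ell)+O(1).
\end{equation}
This proves the upper bound in \eqref{eq:mean}.

\emph{The tail.} Since $L\Phi\le-\Phi/n_*$ and $\Phi(X_\tau)\ge0$,
\[E[\Phi(X_n);\tau>n]\le\Phi(x)e^{-n/n_*}.\]
By \eqref{eq:f}, $1-\Phi\le7Z+U$. So \eqref{eq:Z} and Lemma~\ref{lem:U} give $E\sum_{n<\tau}(1-\Phi(X_n))\lesssim N^2$. For $1\le k\le n$ it follows that
\[P(\tau>n)\le\frac1k\sum_{i=n-k+1}^nP(\tau>i)\le\frac{F(x)}{f(0)}\,e^{-(n-k)/n_*}+O\Big(\frac{N^2}k\Big).\]
Take $n=\lfloor tN^2\ell\rfloor$ and $k=\lfloor N^2\sqrt\ell\rfloor$. This proves the upper bound in \eqref{eq:tail}.

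\subsection{Proof of Proposition~\ref{prop:fb}: the bottleneck rule}

By \eqref{eq:sizes} there is an absolute constant $a_4\ge1$ with
\[a_4^{-1}\min(1,W^{-1/2})\le Z\le a_4W^{-1/2}\]
at interior states. Fix $A=4a_4^4$. We show that $E\tau\ge N^2F(x)-O(N^2)$ under the rule of Section~\ref{sec:rule}. For this we bound the decrease of $F$ in each kind of phase.

The prefactor in \eqref{eq:A} is at most $\min(1+\omega/2,\,|y|/y_M)$. Together with \eqref{eq:f}, this gives
\[-\cA f(y)\le1+3\ell\,\omega\,|y|/y_M .\]
Evaluate the right side at $Y=G_z$, where $z=x+e_j$ and $M\ge2$. The ratio $Y_C/Y_H$ is independent of $(Y_C+Y_H,Y_M)$, so $\omega$ is independent of $|Y|/Y_M$. The latter has mean $N/(z_M-1)$. By \eqref{eq:gamma},
\[E\omega=(z_C+z_H-1)\gamma_{z_C}\gamma_{z_H}-2\le\frac{6+4|z_C-z_H|}{\sqrt{z_Cz_H}}.\]
Proposition~\ref{prop:id} therefore gives, at interior states with $M\ge2$,
\begin{equation}\label{eq:loss}
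-N^2LF\le1+O(\ell\,\theta),\qquad\text{where}\quad\theta=\frac{N(1+|D|)}{M\sqrt{CH}}.
\end{equation}

\begin{lemma}\label{lem:bal}
Start a balancing phase at an interior state with $W\le R$. Let $\sigma$ be the first time at which $W>R$ or a species is lost. Then $M\ge2$ before $\sigma$, and
\[E\sum_{n<\sigma}\theta(X_n)\lesssim\ell^4\big(N^{3/2}+N^{-1/6}E\sigma\big).\]
\end{lemma}

\begin{proof}
Before $\sigma$ we have
\begin{equation}\label{eq:Mlarge}
M\gtrsim\sqrt{NK/R}\ge N^{1/6}\sqrt K .
\end{equation}
This is clear if $M>N/2$. Otherwise it follows from $NK/4\le CH\le6RM^2$. Let $\lambda=2K/(2K+M)$ be the probability that the parent is a specialist. Then $2K/N\le\lambda\le T/N$. We split the phase at $\sigma_1=\sigma\wedge\inf\{n:|D_n|\le2\}$.

\emph{Before $\sigma_1$.} The rarer specialist does not change; suppose it is $H$. It increases with probability $\lambda(1-H/N)\ge\lambda/2$. It decreases with probability $(1-\lambda)H/N$, which is at most half the probability of an increase. So $2^{-H}$ is a supermartingale. After a step from $k$ to $k+1$, the probability of returning to $k$ is thus at most $\frac12$. The expected number of such steps is at most $2$, and hence
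\[E\sum_{n<\sigma_1}\lambda(X_n)\ind\{H_n=k\}\le4 .\]
When $H=k$, the bounds $1+|D|\le C\le N$ and \eqref{eq:Mlarge} give
\[\frac\theta\lambda\le\frac{N^{3/2}}{\sqrt k}\Big(\frac1M+\frac1{2k}\Big)\lesssim\frac{N^{4/3}}k+\frac{N^{3/2}}{k^{3/2}}.\]
Summing over $k$, we get $E\sum_{n<\sigma_1}\theta(X_n)\lesssim N^{3/2}$.

\emph{After $\sigma_1$, steps with $|D|>\ell^2$.} When $|D|\ge2$, the increment $\zeta$ of $|D|$ has mean $-r$, where $r=\lambda+|D|/N\ge T/N\ge2/N$. Also $|\zeta|\le2$ and $E\zeta^2\le2\lambda+2T/N\le4r$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $Ee^{\zeta/8}\le1-r/16$. Including the states with $|D|\le1$, we obtain
\[Le^{|D|/8}\le1-\frac{e^{|D|/8}}{8N},\qquad\text{so}\qquad E\sum_{\sigma_1\le n<\sigma}e^{|D_n|/8}\le8N(2+E\sigma).\]
If $|D|>\ell^2$, then $\theta\le N^2\le N^{-2}e^{|D|/8}$. These steps contribute $O((1+E\sigma)/N)$.

\emph{After $\sigma_1$, steps with $|D|\le\ell^2$.} Since $\sqrt{CH}\ge K\ge T/(2+2|D|)$ and $N=M+T$,
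\[\theta\le2(1+|D|)^2\Big(\frac1M+\frac1T\Big)\lesssim\ell^4\Big(N^{-1/6}+\frac M{N\sqrt T}\Big).\]
Here we used \eqref{eq:Mlarge} and $1/T=1/N+M/(NT)$. The total $T$ increases with probability $\lambda M/N\le MT/N^2$, and decreases with probability $(1-\lambda)T/N\ge MT/N^2$. Hence
\[L\sqrt T\le\frac{MT}{N^2}\big(\sqrt{T+1}+\sqrt{T-1}-2\sqrt T\big)\le-\frac M{4N^2\sqrt T}.\]
It follows that $E\sum_{n<\sigma}M_n/(N\sqrt{T_n})\le4N^{3/2}$, which completes the proof. \qed
\end{proof}

Say that a squeezing phase \emph{fails} if a species is lost during it, including at its last step. Otherwise it \emph{succeeds}.

\begin{lemma}\label{lem:sq}
A squeezing phase started at an interior state with $R<W\le6R$ fails with probability $O(R/N)$.
\end{lemma}

\begin{proof}
Define
\[Q=W\,\frac{\max(C,H)-1}{M+3},\qquad\Psi=W-\frac{18\,Q}N-\frac{1200\,W^{3/2}}{\sqrt N}.\]
We claim that during the phase
\begin{equation}\label{eq:Psi}
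L\Psi\le-\frac{W^2}N\,\ind\{K=1\}.
\end{equation}
By symmetry assume $C\ge H$. Since $W>R/A$, we have $M=o(N)$ and $C-1\ge N/3$. Let
\[Q_C=\frac{C(C-1)H}{(M+1)(M+2)(M+3)}.\]
Then $Q\ge Q_C$ everywhere, with equality at the current state, so $LQ\ge LQ_C$. Direct calculation gives $\cD Q_C=0$ and
\[\frac{\cB Q_C}{Q_C}=\begin{cases}\dfrac{4C}{C-1}-\dfrac{3M}{M+4}\ge1&\text{in state }\mathbf c,\\[3mm] 2-\dfrac{3M}{M+4}\ge-1&\text{in state }\mathbf h.\end{cases}\]

If $H\ge2$, the rule uses $\mathbf c$. By \eqref{eq:split}, \eqref{eq:LW} and $18(C-1)/N\ge6$, we get $L(W-18Q/N)\le0$. Jensen's inequality and $LW\ge0$ give $LW^{3/2}\ge0$. Thus $L\Psi\le0$.

If $H=1$, the rule uses $\mathbf h$, and $w\cdot x=M+2$. The same formulae give
\[L(W-18Q/N)\le\frac{48\,W}{(M+2)^2}.\]
Now $C\ge N/2$, so $\frac12N\le(M+2)^2W\le2N$. With probability at least $1/(M+2)$, the parent has type $H$ and the victim has type $C$. In that case $W$ is multiplied by at least $\frac32$. The function $(1+z)^{3/2}-1-\frac32z$ is non-negative for $z\ge-1$, and at least $\frac1{12}$ for $z\ge\frac12$. Since $LW\ge0$, it follows that
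\[\frac{LW^{3/2}}{\sqrt N}\ge\frac{W^{3/2}}{12(M+2)\sqrt N}\ge\frac W{24(M+2)^2}.\]
Therefore $L\Psi\le-2W/(M+2)^2\le-W^2/N$. This proves \eqref{eq:Psi}.

Let $\eta>0$ be a small absolute constant. Stop at the time $\sigma$ when the phase ends or $W\ge\eta N$, whichever comes first. Before $\sigma$ we have $(M+2)^2\ge CH/W\ge1/(3\eta)$. Up to and including $\sigma$ we have $W\le6\eta N$. For small $\eta$, it follows that $M\ge70$ and $W/2\le\Psi\le W$ up to and including $\sigma$. Optional stopping in \eqref{eq:Psi} now gives
\[P\big(W(X_\sigma)\ge\eta N\big)\le\frac{12R}{\eta N},\qquad E\#\{n<\sigma:K_n=1\}\le\frac{6A^2N}R .\]
The generalist is not lost by time $\sigma$. A specialist can be lost only in a step with $K=1$, and then with probability at most $1/N$. So the failure probability is at most $12R/(\eta N)+6A^2/R$. This is $O(R/N)$, because $R^2\ge N$. \qed
\end{proof}

\emph{The mean.} The initial state has $W\le\delta^{-2}\le R$. Every squeezing phase starts with $R<W\le6R$, and hence with $Z\le a_4\eps$. A successful one ends with $R/(4A)\le W\le R/A$, and hence with $Z\ge2a_4\eps$ by the choice of $A$. Let $J$ be the number of successful squeezing phases. Since $Z(X_{n\wedge\tau})$ is a submartingale in $[0,1]$, Doob's upcrossing inequality gives
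\[EJ\lesssim1/\eps .\]
There are at most $J+1$ phases of each kind.

If $\tau$ occurs during balancing, then by Lemma~\ref{lem:bal} a specialist is lost, so $F(X_\tau)=0$. Telescoping along the path, $F(x)$ is therefore the sum of the following three terms.
\begin{enumerate}
\item \emph{The decrease of $F$ over all balancing steps.} By \eqref{eq:loss} and Lemma~\ref{lem:bal}, its expectation is at most
\[N^{-2}\Big(E\tau+O\big(\ell^5N^{3/2}/\eps+\ell^5N^{-1/6}E\tau\big)\Big)=N^{-2}E\tau+o(1).\]
Here we used $1/\eps\le N^{1/3}$, and $E\tau\lesssim N^2\ell$ from \eqref{eq:upper}.

\item \emph{The decrease of $F$ over the successful squeezing phases.} At the end of such a phase, \eqref{eq:f} and $s(y)\le y_M/\sqrt{y_Cy_H}$ give
\[f(0)-F\lesssim\eps^{-1/2}\Big(\frac{M^2}{CH}\Big)^{3/4}\le\eps^{-1/2}W^{-3/4}\lesssim\eps .\]
At its start $F\le f(0)$. So the expectation of this term is at most $O(\eps EJ)=O(1)$.

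\item \emph{The value of $F$ at the start of a failed squeezing phase, if there is one.} By Lemma~\ref{lem:sq}, its expectation is
\[\lesssim f(0)\,(1+EJ)\,\frac RN\lesssim\frac\ell{N\eps^3}=\kappa^{-3}.\]
\end{enumerate}
Thus $E\tau\ge N^2F(x)-O(N^2)$. With \eqref{eq:upper} and \eqref{eq:Fx}, this proves \eqref{eq:mean}, both for the supremum and for the bottleneck rule.

\emph{The tail.} Let $p_N(t)=P(\tau>tN^2\ell)$ under the bottleneck rule, and let $p(t)=(1-s_0)^2e^{-6t}$. We have shown that $\limsup_Np_N(t)\le p(t)$ for $t>0$, and that $\int_0^\infty p_N\to\int_0^\infty p$. The bound \eqref{eq:upper} holds from every interior state and after every history, so $P(\tau>j\lceil2n_*\rceil)\le2^{-j}$ for all integers $j\ge0$. By dominated convergence, $\int_0^\infty(p_N-p)^+\to0$, and therefore $p_N\to p$ in $L^1$. Each $p_N$ is non-increasing and $p$ is continuous, so $p_N(t)\to p(t)$ for every $t>0$. This proves \eqref{eq:tail}, both for the supremum and for the bottleneck rule. \qed

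\end{document}
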